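# Definability & Computational Completeness for Pure Logic Programs with Qualification and Proximity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite Horn programs define all recursively enumerable (r.e.) relations over their Herbrand universe. In the SQCLP scheme, clause heads are matched up to a proximity relation that need not be transitive, so data can drift at every call. We determine what survives this drift. For every qualification domain and every finitary proximity relation, we characterize the sets of ground answers of finite programs without primitive predicates. They are the sets obtained, through finitely many term patterns and one approximate match, from r.e. tables that are invariant under certain maps homotopic to the identity. We also show that threshold-free programs of this kind can replace every r.e. table of facts exactly when the proximity relation obeys a weak transitivity law, and we give the corresponding criterion for programs with thresholds. The law is ordinary transitivity if distinct symbols never have top proximity, but some non-transitive relations satisfy it. The positive results come from programs that correct their own matching errors.

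## 1 Introduction

Logic programming (LP) is computationally complete in a strong sense. Horn clauses simulate Turing machines (Tärnlund 1977). Moreover, every r.e. relation over a finitely generated Herbrand universe is defined by a finite program, with no coding of the data and no new function symbols (Andréka and Németi 1978).

Several extensions of LP replace syntactic matching by approximate matching. One line of work uses *similarity relations*, which are transitive. Computing at a fixed degree of approximation then amounts to classical LP over equivalence classes of symbols (Sessa 2002). A second line uses *proximity relations*, which are only reflexive and symmetric. It includes the SQCLP scheme of Rodríguez-Artalejo and Romero-Díaz (2010), where proximity is combined with constraints, attenuation factors and thresholds over a qualification domain.

Later work on proximity has concentrated on execution. Caballero et al. (2014) compile SQCLP into constraint logic programming. Kutsia and Pau (2020) solve unification problems modulo proximity. Julián-Iranzo and Rubio-Manzano (2015) and Julián-Iranzo and Sáenz-Pérez (2021) develop unification for a more restrictive proximity between terms. We know of no work asking *which relations a finite program can define* when matching is not transitive.

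The question has content, because matching errors accumulate. The 2010 report motivates non-transitivity with the degrees

$$\mathcal S(\mathtt{colt},\mathtt{cold})=\mathcal S(\mathtt{cold},\mathtt{gold})=0.9,\qquad \mathcal S(\mathtt{colt},\mathtt{gold})=0.4 .$$

Consider the obvious program for finding `colt` in a list:

```
has([colt|L]) <-
has([X|L])    <- has(L)
```

The best qualification of `has([gold])` is $0.4$, as intended. However, for an unrelated constant `o`, the atom `has([o,gold])` is derivable with qualification $0.9$, by binding `L` to `[cold]`. Recursion has restored the transitivity that the user rejected. We will see that no finite threshold-free program computes the intended degrees here, while for some other non-transitive relations all such errors can be corrected.

Our results concern ground answers of finite programs without primitive predicates, for a finitary proximity relation.

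1. Theorem 3.1 characterizes the definable sets of answers, over any qualification domain and with thresholds and attenuation allowed.
2. Theorem 3.2 gives necessary and sufficient conditions for the analogue of the Andréka–Németi theorem, with and without thresholds.
3. Corollary 3.2 treats boolean proximity. Deep inside words and flat lists, the symbols of a connected component are indistinguishable to all unary predicates exactly when the component is a dismantlable graph.

We borrow several ideas. Our deformations are a multi-level version of the ×-homotopy of graph maps (Dochtermann 2009; see also the links of Larose et al. 2007). The connection between dismantlability and the transmission of information over long distances is due to Brightwell and Winkler (2000), and was extended to relational structures by Briceño et al. (2021). Our frames adapt the indicator construction for polymorphisms (Geiger 1968). Separating the shapes of terms from their labels is standard in structural subtyping (Kuncak and Rinard 2003).

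Only basic LP and computability theory are presupposed. Section 2 recalls the semantics and develops deformations, Section 3 proves the results, and Section 4 discusses particular instances and open questions.

## 2 Programs, Tables & Deformations

### 2.1 Programs and their Answers

A *qualification domain* $\mathcal D$ is a bounded lattice $(D,\le,\bot,\top)$ with an attenuation operation $\circ$. This operation is associative, commutative and monotonic, has unit $\top$, and distributes over the meet $\sqcap$. Hence $d\circ e\le e$. We assume $\bot\ne\top$ and put $D^+=D\setminus\{\bot\}$. The two-element domain is called $\mathcal B$.

A *proximity relation* $\mathcal S$ is a symmetric $D$-valued function on pairs of symbols with $\mathcal S(x,x)=\top$. Two symbols are *close* if their proximity is not $\bot$. Close symbols have the same kind and arity, and variables and primitive predicates are close only to themselves. Throughout, $\mathcal S$ is *finitary*: only finitely many pairs of distinct symbols are close. We assume infinitely many defined predicates of each arity, and choose auxiliary predicates to be close only to themselves.

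We write $t[\pi]$ for the symbol of a term $t$ at position $\pi$. The *shape* of $t$ is its set of positions. If $s$ and $t$ have the same shape, $\mathcal S(s,t)$ is the meet of all the values $\mathcal S(s[\pi],t[\pi])$. Otherwise it is $\bot$. For $d\in D^+$, the notation $s\approx_d t$ means $d\le\mathcal S(s,t)$. Tuples are compared componentwise.

A clause has the form $q(\bar h)\xleftarrow{\alpha}B_1\sharp w_1,\dots,B_m\sharp w_m$, with attenuation factor $\alpha\in D^+$ and thresholds $w_j\in D^+\cup\{?\}$. We omit $\alpha=\top$ and $w_j={?}$. The condition $e\ge^? w$ means that $w={?}$ or $e\ge w$. A program is *threshold-free* if all its thresholds are $?$, and *attenuation-free* if all its factors are $\top$.

**Definition 2.1 (Derivability).** For $d\in D^+$, the relation $\mathcal P\vdash A\sharp d$ is generated by three rules.

- **(E)** Infer $(s==t)\sharp d$ if $s\approx_d t$.
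- **(P)** Infer $A\sharp d$ if $A$ is a primitive atom valid in the constraint domain.
- **(D)** Given a clause of $\mathcal P$ as above and a substitution $\theta$, infer $p(\bar t)\sharp d$ from $B_1\theta\sharp e_1,\dots,B_m\theta\sharp e_m$ if
$$d\le\mathcal S(p,q),\qquad \bar t\approx_d\bar h\theta,\qquad e_j\ge^? w_j\ \text{ for all } j,\qquad d\le\alpha\circ(e_1\sqcap\dots\sqcap e_m).$$

This is the logic SQCHL of the 2010 report with an empty constraint set. By Theorem 3.2 of that report, it derives exactly the corresponding defined atoms of the least model. Note that the value of a conclusion can be lowered within $D^+$, and that $d\le e_j$ in rule (D).

We fix a finite set $F$ of data constructors that contains every symbol close to one of its members. Any finite set of constructors lies in such a set. We assume that $F$ contains a constant $o$ and a constructor $z$ of positive arity. Let $T$ be the set of ground terms over $F$.

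**Definition 2.2 (Pure programs and answers).** A program is *pure* if it has no primitive atoms and its terms are built from $F$ and variables. Equations may occur in its bodies. For any program $\mathcal P$ and $n$-ary predicate $p$, put
$$\mathrm{Ans}(\mathcal P,p)=\{(\bar t,d)\in T^n\times D^+\mid \mathcal P\vdash p(\bar t)\sharp d\}.$$
We say that $\mathcal P$ *defines* this set.

For pure programs we may assume that proofs of answers use only terms in $T$. Indeed, replace by $o$ every maximal subterm whose root is not in $F$. This operation preserves each $\approx_d$ and commutes with the constructors in $F$, so it sends proofs to proofs.

### 2.2 Recursively Enumerable Tables

A qualification domain need not be countable, so we name its elements by expressions. For a finite $\Gamma\subseteq D$, the *$\Gamma$-expressions* are given by $\epsilon::=\top\mid\gamma\circ\epsilon\mid\epsilon\sqcap\epsilon$, with $\gamma\in\Gamma$. The value of $\epsilon$ is written $[\epsilon]$.

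**Definition 2.3 (Tables and hulls).**

1. An $n$-ary *table* is a set $W\subseteq T^n\times D^+$. The second component of an entry is its *weight*.
2. $W$ is *r.e.* if $W=\{(\bar s,[\epsilon])\mid(\bar s,\epsilon)\in E\}$ for some r.e. set $E$ of pairs whose expressions are over one finite $\Gamma$. We call $E$ a *presentation* of $W$.
3. The *hull* of $W$ is the set of all $(\bar t,d)\in T^n\times D^+$ such that $d\le e$ and $\bar t\approx_d\bar s$ for some $(\bar s,e)\in W$.

The hull is the set defined by the possibly infinite program of facts $p(\bar s)\xleftarrow{e}$, one for each entry. It describes approximate retrieval from $W$ with no accumulation of errors.

**Lemma 2.1 (Comparison Lemma).** *For fixed $\Gamma$ and $w\in D$, the conditions $[\epsilon]\le w$ and $w\le[\epsilon]$ are decidable.*

*Proof.* By distributivity, $[\epsilon]$ is a meet of products of elements of $\Gamma$. Their exponent vectors form a finite set $V(\epsilon)\subseteq\mathbb N^\Gamma$, computable from $\epsilon$. Write $\epsilon\preceq\epsilon'$ if each vector of $V(\epsilon)$ is componentwise below some vector of $V(\epsilon')$. This decidable relation implies $[\epsilon']\le[\epsilon]$.

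The set $\mathbb N^\Gamma$ is well-quasi-ordered, and so are the finite subsets of any well-quasi-order under this kind of domination (Higman 1952). Thus every $\preceq$-upward closed set of expressions is finitely generated, and hence decidable. Both $\{\epsilon\mid[\epsilon]\le w\}$ and $\{\epsilon\mid w\not\le[\epsilon]\}$ are upward closed. ∎

### 2.3 Deformations

A *level* is a meet of values $\mathcal S(a,b)$, with $a,b\in F$, that differs from $\bot$. The set $\Lambda$ of levels is finite and contains $\top$. Every $d\in D^+$ has a least level $\hat d$ above it, and $\approx_d$ coincides with $\approx_{\hat d}$ on $T$.

**Definition 2.4 (Links, chains and deformations).** Let $f,g:I\to J$ be maps between sets with $D$-valued proximity relations, and let $\lambda\in\Lambda$.

1. $f$ and $g$ are *$\lambda$-linked*, written $f\sim_\lambda g$, if $x\approx_\lambda y$ implies $f(x)\approx_\lambda g(y)$.
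2. The relation $\simeq_\lambda$ is defined by downward recursion on $\lambda$. A *$\lambda$-chain* of length $m\ge0$ is a sequence $f_0,\dots,f_m$ such that
   - (a) $f_i\sim_\lambda f_j$ whenever $|i-j|\le1$, and
   - (b) $f_i\simeq_\mu f_j$ for all $i,j$ and all levels $\mu>\lambda$.

   We write $f\simeq_\lambda g$ if some $\lambda$-chain leads from $f$ to $g$.
3. A *$\lambda$-deformation* is a map $f:T\to T$ with $f\simeq_\lambda\mathrm{id}_T$. We write $M_\lambda$ for the set of maps $\phi:F\to F$ with $\phi\simeq_\lambda\mathrm{id}_F$.

The relation $\simeq_\lambda$ is symmetric and transitive, and it implies $\simeq_\mu$ for $\mu\ge\lambda$. In particular, a $\lambda$-deformation preserves shapes and preserves $\approx_\mu$ for all $\mu\ge\lambda$. Over $\mathcal B$ there is just one level, and $\simeq_\top$ is ×-homotopy.

Let $\Phi$ be a possibly partial operation that builds a map from $k\ge0$ maps. We say that $\Phi$ *respects links* if the following holds at every level $\mu$: when $\Phi(\bar f)$ is defined and $f_j\sim_\mu g_j$ for all $j$, then $\Phi(\bar g)$ is defined and $\Phi(\bar f)\sim_\mu\Phi(\bar g)$. Our operations are partial only in that they prescribe the shapes or arities of values, which links preserve.

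**Lemma 2.2 (Transfer Lemma).** *If $\Phi$ respects links, $\Phi(\bar f)$ is defined and $f_j\simeq_\lambda g_j$ for all $j$, then $\Phi(\bar f)\simeq_\lambda\Phi(\bar g)$.*

*Proof.* Use downward induction on $\lambda$. Pad the chains to a common length by repeating their last members, and apply $\Phi$ stage by stage. Condition (a) holds because $\Phi$ respects links, and (b) holds by induction. ∎

**Lemma 2.3 (Properties of deformations).**

1. *The $\lambda$-deformations are closed under composition, and so is $M_\lambda$.*
2. *For every $\lambda$-deformation $f$, term $t\in T$ and position $\pi$ of $t$, there is $\phi\in M_\lambda$ with $f(t)[\pi]=\phi(t[\pi])$.*
3. *It is decidable whether some $\lambda$-deformation sends a given tuple $\bar s$ to a given tuple $\bar s'$.*

*Proof.* Each item uses Lemma 2.2.

1. Composition respects links.
2. For $x\in F$ of the same arity as $t[\pi]$, let $t_x$ be $t$ with the node $\pi$ relabelled $x$, and put $\phi(x)=f(t_x)[\pi]$. Let $\phi$ fix the other symbols. The operation $f\mapsto\phi$ respects links and sends $\mathrm{id}_T$ to $\mathrm{id}_F$.
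3. Let $U$ be the finite set of terms having the shape of some $s_i$. Restriction of shape-preserving maps to $U$ respects links, and so does extension by the identity. It therefore suffices to inspect the finitely many maps $U\to U$. ∎

A deformation may treat each position differently, in a way that depends on the whole term. Even so, it can be undone in a bounded number of steps.

**Lemma 2.4 (Bounded Chain Lemma).** *There is $\ell\ge1$ such that, for every level $\lambda$, every $\lambda$-deformation is joined to $\mathrm{id}_T$ by a $\lambda$-chain of length at most $\ell$.*

*Proof.* Fix $\lambda$. Choose $r\in M_\lambda$ whose image $K$ has the least possible size. After replacing $r$ by a power, we may assume that it is idempotent. For $\phi\in M_\lambda$, minimality applied to $r\phi r$ shows that $r\phi$ permutes $K$. It preserves $\approx_\lambda$, so it is an automorphism of the finite graph $(K,\approx_\lambda)$. We claim:

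$$(\star)\qquad a,b\in K,\quad a\approx_\lambda b,\quad \phi\in M_\lambda\quad\Longrightarrow\quad r\phi(a)\approx_\lambda b .$$

Take a $\lambda$-chain $\mathrm{id}_F=\phi_0,\dots,\phi_k=\phi$. The conclusion holds for $\phi_0$. Suppose $r\phi_i(a)\approx_\lambda b$. Since $r\phi_i$ is an automorphism, $b=r\phi_i(c)$ for some $c\approx_\lambda a$. Then $r\phi_{i+1}(a)\approx_\lambda r\phi_i(c)=b$. This proves $(\star)$.

Write $\phi^*$ for the map on $T$ that applies $\phi$ at every node. The operation $\phi\mapsto\phi^*$ respects links. Let $f$ be a $\lambda$-deformation and let $s\approx_\lambda t$. At any position, $r^*(s)$ and $r^*(t)$ carry symbols $a\approx_\lambda b$ of $K$. By Lemma 2.3(2), $r^*fr^*(s)$ carries $r\phi(a)$ there, for some $\phi\in M_\lambda$. Hence $(\star)$ gives $r^*fr^*\sim_\lambda r^*$.

Finally, take a $\lambda$-chain $\mathrm{id}_F=r_0,\dots,r_m=r$. The sequence
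$$f=r_0^*fr_0^*,\ \dots,\ r_m^*fr_m^*,\ r_m^*,\ \dots,\ r_0^*=\mathrm{id}_T$$
consists of $\lambda$-deformations, and consecutive members are $\lambda$-linked. It is thus a $\lambda$-chain, and its length $2m+1$ does not depend on $f$. Let $\ell$ be the largest of these lengths over $\Lambda$. ∎

**Definition 2.5 (Invariant tables and patterns).**

1. A table $W$ is *invariant* if $(\bar s,e)\in W$ implies $(f(\bar s),e)\in W$ for every $\hat e$-deformation $f$, applied componentwise.
2. A *pattern* is a tuple $\bar u$ of terms over $F$ and variables $X_1,\dots,X_k$. We write $\bar u\langle\bar s\rangle$ for the result of substituting $s_i$ for $X_i$. For a $k$-ary table $W$, put $\bar u\langle W\rangle=\{(\bar u\langle\bar s\rangle,e)\mid(\bar s,e)\in W\}$.

By Lemma 2.1, the level of a weight can be computed from its expression. Together with Lemma 2.3(1,3), this shows that the least invariant table containing an r.e. table is r.e.

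## 3 The Expressive Power of Pure Programs

### 3.1 From Programs to Invariant Tables

We first show that a deformation can be absorbed by the first few layers of any proof.

**Proposition 3.1 (Deformation of proofs).** *Every set defined by a finite pure program is the hull of a finite union of tables $\bar u\langle W\rangle$ with $W$ invariant and r.e.*

*Proof.* Fix $\mathcal P$ and $p$. We proceed in four steps.

**1. Normal proofs.** Call a proof of $p(\bar s)\sharp e$ *exact* if $\bar s$ equals the instantiated head arguments of its root clause. Changing only its conclusion gives a proof of $p(\bar t)\sharp d$ whenever $d\le e$ and $\bar t\approx_d\bar s$.

Call an exact proof *normal* if every inference has the greatest value that its rule allows. In rule (E) this value is $\mathcal S(s,t)$. In rule (D) it is
$$\mathcal S(p,q)\sqcap\mathcal S(\bar t,\bar h\theta)\sqcap\bigl(\alpha\circ(e_1\sqcap\dots\sqcap e_m)\bigr).$$
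Any proof becomes normal if we replace its root arguments by those of the head instance and raise its values from the leaves up. So $\mathrm{Ans}(\mathcal P,p)$ is the hull of the table of conclusions of normal proofs.

Let $\Gamma$ consist of the attenuation factors of $\mathcal P$ and the values of $\mathcal S$. From a tree of ground clause instances we can compute $\Gamma$-expressions for the greatest values above. Lemma 2.1 decides whether they differ from $\bot$ and meet the thresholds. Thus normal proofs can be enumerated, with expressions for their values.

**2. Finitely many patterns.** Put $L=\ell\,|\Lambda|$. The *top* of a proof is the tree of its (D)-nodes of depth at most $L$, where the root has depth $0$. Nodes are labelled by their clauses, renamed apart, and edges by the body atoms that they solve. There are finitely many tops.

The *pairs* of a top are the following pairs of uninstantiated terms:

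- the two sides of each body equation at one of its nodes;
- for each of its edges, corresponding arguments of the parent's body atom and the child's head.

In a proof with this top, let $\theta$ be the union of the substitutions at the nodes of the top. It gives both members of each pair the same shape. So the pairs become simultaneously unifiable once all constructors of equal arity are identified. Fix a most general unifier $\sigma$ of this problem, depending only on the top. Under the same identification, $X\theta$ is an instance of $X\sigma$ for each variable $X$ of the top.

Obtain $X\kappa$ from $X\theta$ by replacing the subterm at each variable position $\pi$ of $X\sigma$ with a fresh variable $Y_{X,\pi}$. We say that $Y_{X,\pi}$ *belongs* to the node of $X$. Then $\theta=\kappa\eta$ for a ground substitution $\eta$, and each top admits only finitely many $\kappa$.

For a pair $(u,u')$, the terms $u\kappa$ and $u'\kappa$ have the same positions and the same variable positions, since $\sigma$ is a unifier. Therefore, for every ground $\eta'$:

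$(\dagger)$ $u\kappa\eta'\approx_d u'\kappa\eta'$ holds iff the constructors at equal positions of $u\kappa$ and $u'\kappa$ are related by $\approx_d$, and $Y\eta'\approx_dY'\eta'$ for all variables $Y,Y'$ at equal positions.

For each choice of a top and of $\kappa$, let $\bar u=\bar h\kappa$, where $\bar h$ are the head arguments of the root clause. Let $\bar Y$ list the variables of $\bar u$. Let $W^0$ consist of the entries $(\bar Y\eta,e)$ arising from normal proofs with these data and with root value $e$. By step 1, each $W^0$ is r.e., and $\mathrm{Ans}(\mathcal P,p)$ is the hull of the finite union of the tables $\bar u\langle W^0\rangle$.

It remains to show that replacing each $W^0$ by its invariant closure adds nothing to this hull. Take $(\bar s,e)\in W^0$, a normal proof giving this entry, and an $\hat e$-deformation $f$. It suffices to build an exact proof of $p(\bar u\langle f(\bar s)\rangle)\sharp e$.

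**3. Spreading the deformation.** Let $d_v$ be the value at a (D)-node $v$, and put $\lambda_v=\hat d_v$. These levels weakly increase along each branch. We assign a $\lambda_v$-deformation $f_v$ to each such node, starting with $f$ at the root.

If $v'$ is a child of $v$, then $f_v$ is also a $\lambda_{v'}$-deformation. Let $f_{v'}$ be the next member of a shortest $\lambda_{v'}$-chain from $f_v$ to $\mathrm{id}_T$, or $\mathrm{id}_T$ if $f_v=\mathrm{id}_T$. Then $f_v\sim_{\lambda_{v'}}f_{v'}$.

Among the nodes of depths $1,\dots,L$ on a branch, some $\ell$ consecutive ones have the same level. By Lemma 2.4, the last of these receives the identity. Hence $f_v=\mathrm{id}_T$ at every depth $\ge L$.

**4. The new proof.** Put $Y\eta'=f_v(Y\eta)$ when $Y$ belongs to $v$. Use $\kappa\eta'$ instead of $\theta$ in the top, keep all values, and take the arguments of the new head instance as root arguments. Clause instances at depth $\ge L$ do not change.

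A body equation at $v$ has a value $e'\ge d_v$, so $f_v$ preserves $\approx_{e'}$. By $(\dagger)$, the equation remains derivable. The match between a body atom at $v$ and the head at its child $v'$ still holds with value $d_{v'}$, by $(\dagger)$ and $f_v\sim_{\lambda_{v'}}f_{v'}$. No other side condition is affected. All the variables $\bar Y$ belong to the root, so the new conclusion is $p(\bar u\langle f(\bar s)\rangle)\sharp e$. ∎

### 3.2 From Invariant Tables to Programs

Matching never changes shapes, so a program can compute reliably with numbers coded as shapes. The difficulty is to turn a number back into a term without losing control of the labels. We do this by building *all relabellings of the term at once*, and passing them so that they constrain each other at each call.

#### 3.2.1 Computing with shapes

Put $\underline0=o$ and $\underline{n+1}=z(\underline n,o,\dots,o)$. Let $|t|$ be the length of the leftmost branch of $t$. Then $|\underline n|=n$, and close terms have the same value of $|\cdot|$. We write $\#x$ for a Gödel number of a finite object $x$.

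**Lemma 3.1 (Arithmetic Lemma).**

1. *For each r.e. $R\subseteq\mathbb N^k$ there is a finite program such that $q(\underline{n_1},\dots,\underline{n_k})\sharp\top$ is derivable for all $\bar n\in R$, while derivability of $q(\bar t)\sharp d$ implies $(|t_1|,\dots,|t_k|)\in R$. We say that $q$ represents $R$.*
2. *For each finite $\Gamma$ there is a finite program such that $\mathit{val}(\underline{\#\epsilon})\sharp[\epsilon]$ is derivable whenever $[\epsilon]\ne\bot$, while derivability of $\mathit{val}(t)\sharp d$ with $|t|=\#\epsilon$ implies $d\le[\epsilon]$.*

*Both programs are pure and threshold-free and have no equations. The first is attenuation-free.*

*Proof.*

1. Take a finite Horn program over zero and successor whose least Herbrand model defines $R$ (Andréka and Németi 1978). Replace zero by $o$ and successor by $z(\cdot,o,\dots,o)$. Classical proofs become proofs with value $\top$. Conversely, applying $|\cdot|$ to the terms of a proof over $T$ gives a classical proof.
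2. Let $\mathit{top}$, $\mathit{att}_\gamma$ and $\mathit{meet}$ represent the relations between the number of an expression of each of the three forms and the numbers of its immediate subexpressions. Use the following clauses, for $\gamma\in\Gamma\setminus\{\bot\}$:
$$\begin{aligned}
\mathit{val}(N)&\leftarrow \mathit{top}(N)\\
\mathit{val}(N)&\xleftarrow{\gamma}\mathit{att}_\gamma(N,N_1),\ \mathit{val}(N_1)\\
\mathit{val}(N)&\leftarrow \mathit{meet}(N,N_1,N_2),\ \mathit{val}(N_1),\ \mathit{val}(N_2).
\end{aligned}$$
Both claims follow by induction on $\epsilon$. ∎

#### 3.2.2 Frames

**Definition 3.1 (Frames).** Let $C$ be a finite ranked alphabet whose arities occur in $F$.

1. $I_C$ is the finite set of arity-preserving maps $h:C\to F$. The proximity of $h$ and $h'$ is the meet of the values $\mathcal S(h(c),h'(c))$ for $c\in C$.
2. For a tree $\tau$ over $C$, let $h(\tau)\in T$ be its relabelling by $h$. The *frame* of $\tau$ is the map $\iota_\tau:I_C\to T$ with $\iota_\tau(h)=h(\tau)$.
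3. For $c\in C$ of arity $m$ and $I_C$-indexed families of terms $g^1,\dots,g^m$, the family $c\{g^1,\dots,g^m\}$ sends $h$ to the term $h(c)(g^1(h),\dots,g^m(h))$.
4. For such a family $g$ and a level $\mu$, the tuples $\mathsf L_\mu g$ and $\mathsf R_\mu g$ are indexed by the ordered pairs $(h,h')$ with $h\approx_\mu h'$. Their components are $g(h)$ and $g(h')$, respectively.

The operation in item 3 respects links, and it builds the frame of $c(\tau_1,\dots,\tau_m)$ from the frames of the $\tau_j$. Every frame is linked to itself at every level. Item 4 makes head matching test a link:
$$\mathsf L_\mu g\approx_\mu\mathsf R_\mu g'\iff g\sim_\mu g' .$$

Let $\mathbf X=(X_h)_{h\in I_C}$ be a family of variables. We let $\mathit{check}_\lambda(N,\mathbf X)$ abbreviate the conjunction, over all levels $\mu\ge\lambda$, of the annotated atoms
$$\mathit{fr}_\mu(N,\mathsf L_\mu\mathbf X)\sharp\mu\qquad\text{and}\qquad(X_h==X_{h'})\sharp\mu\quad\text{for all }h\approx_\mu h' .$$
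An instance *holds* if each of its atoms is derivable with its threshold as value.

Let $\mathit{node}_c$ represent the set of tuples $(\#c(\tau_1,\dots,\tau_m),\#\tau_1,\dots,\#\tau_m)$. The *frame program* for $C$ has the following clause for each $c\in C$ and $\lambda\in\Lambda$:
$$\begin{aligned}\mathit{fr}_\lambda(N,\mathsf R_\lambda\,c\{\mathbf X^1,\dots,\mathbf X^m\})\leftarrow{}&\mathit{node}_c(N,N_1,\dots,N_m),\\&\mathit{check}_\lambda(N_1,\mathbf X^1),\dots,\mathit{check}_\lambda(N_m,\mathbf X^m).\end{aligned}$$
Different alphabets use different predicates.

**Lemma 3.2 (Frame Lemma).** *Let $\tau$ be a tree over $C$ and let $\lambda$ be a level.*

1. *$\mathit{check}_\lambda(\underline{\#\tau},\iota_\tau)$ holds.*
2. *If $\mathit{check}_\lambda(t,g)$ holds, with $|t|=\#\tau$ and $g:I_C\to T$, then $g\simeq_\lambda\iota_\tau$.*

*Proof.* We use induction on $\tau=c(\tau_1,\dots,\tau_m)$, for all levels together.

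1. Let $\mu\ge\lambda$. The equations hold because $\iota_\tau\sim_\mu\iota_\tau$. For the atom $\mathit{fr}_\mu$, use the clause for $c$ and $\mu$, with $\mathbf X^j$ bound to $\iota_{\tau_j}$. By induction, its body atoms are derivable with values that meet their thresholds and are at least $\mu$. Its head matches with value $\mu$, again because $\iota_\tau\sim_\mu\iota_\tau$.

2. We add a downward induction on $\lambda$. For $\mu>\lambda$, the conjunction $\mathit{check}_\mu(t,g)$ is part of $\mathit{check}_\lambda(t,g)$, so $g\simeq_\mu\iota_\tau$. The equations give $g\sim_\lambda g$.

   By Lemma 3.1, the atom $\mathit{fr}_\lambda(t,\mathsf L_\lambda g)\sharp\lambda$ must be derived with the clause for $c$, from instances $\mathit{check}_\lambda(t_j,g^j)$ that hold and have $|t_j|=\#\tau_j$. By induction, $g^j\simeq_\lambda\iota_{\tau_j}$. Lemma 2.2 shows that $g'=c\{g^1,\dots,g^m\}$ satisfies $g'\simeq_\lambda\iota_\tau$.

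   The head match gives $g\sim_\lambda g'$. For $\mu>\lambda$ we also have $g\simeq_\mu\iota_\tau\simeq_\mu g'$. Thus $g,g'$ is a $\lambda$-chain, and $g\simeq_\lambda\iota_\tau$. ∎

The next lemma shows that a single deformation accounts for all the errors that pass these checks.

**Lemma 3.3 (Extension Lemma).** *Let $\tau_1,\dots,\tau_l$ be trees of pairwise different shapes, and let $C_j$ be the set of letters occurring in $\tau_j$. If $g_j:I_{C_j}\to T$ satisfies $g_j\simeq_\lambda\iota_{\tau_j}$ for each $j$, then some $\lambda$-deformation $f$ satisfies $f(h(\tau_j))=g_j(h)$ for all $j$ and $h\in I_{C_j}$.*

*Proof.* For each position $\pi$ of $\tau_j$ and each $c\in C_j$, choose a position $\rho_{j,\pi}(c)$ of $\tau_j$ labelled $c$. Choose $\pi$ itself when $c=\tau_j[\pi]$. For $t\in T$ with the shape of $\tau_j$, define $h_{t,\pi}\in I_{C_j}$ and a term $f(t)$ of the same shape by
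$$h_{t,\pi}(c)=t[\rho_{j,\pi}(c)],\qquad f(t)[\pi]=g_j(h_{t,\pi})[\pi].$$
Let $f$ fix the terms of all other shapes.

If $t\approx_\mu t'$, then $h_{t,\pi}\approx_\mu h_{t',\pi}$. So the operation $(g_1,\dots,g_l)\mapsto f$ respects links. It sends $(\iota_{\tau_1},\dots,\iota_{\tau_l})$ to $\mathrm{id}_T$, because $h_{t,\pi}(\tau_j[\pi])=t[\pi]$. By Lemma 2.2, $f$ is a $\lambda$-deformation. Finally, if $t=h(\tau_j)$, then $h_{t,\pi}=h$ for every $\pi$, so $f(t)=g_j(h)$. ∎

We can now prove the characterization.

**Theorem 3.1 (Definable sets of answers).** *Let $\mathcal D$ be any qualification domain and let $\mathcal S$ be finitary. A set $A\subseteq T^n\times D^+$ is defined by a finite pure program if and only if it is the hull of*
$$\bar u_1\langle W_1\rangle\cup\dots\cup\bar u_m\langle W_m\rangle$$
*for finitely many patterns $\bar u_i$ and invariant r.e. tables $W_i$.*

*Proof.* Necessity is Proposition 3.1. For sufficiency it is enough to treat one table $\bar u\langle W\rangle$. The predicate $p$ will occur in no body, so we can take the union of the resulting programs with their auxiliary predicates renamed apart. Let $E$ be a presentation of the $k$-ary table $W$.

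Given $\bar s\in T^k$, partition $\{1,\dots,k\}$ into classes $J_1,\dots,J_l$ according to the shape of $s_i$. Superpose the terms of class $J_j$ into one tree $\tau_j$, whose label at $\pi$ is the column $(s_i[\pi])_{i\in J_j}$. Let $C_j$ be the set of columns occurring in $\tau_j$. For $i\in J_j$, let $h_i\in I_{C_j}$ select component $i$, so that $h_i(\tau_j)=s_i$. The *type* of $\bar s$ is $(J_j,C_j)_{j\le l}$. There are finitely many types.

For each type and each level $\lambda$, let a new predicate $\mathit{tab}$ represent the tuples $(\#\tau_1,\dots,\#\tau_l,\#\epsilon)$ arising from pairs $(\bar s,\epsilon)\in E$ where $\bar s$ has that type and $\widehat{[\epsilon]}=\lambda$. This relation is r.e. by Lemma 2.1. Add the clause
$$p(\bar u')\leftarrow \mathit{tab}(N_1,\dots,N_l,V),\ \mathit{val}(V),\ \mathit{check}_\lambda(N_1,\mathbf X^1),\dots,\mathit{check}_\lambda(N_l,\mathbf X^l).$$
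Here the $j$-th check uses the frame program for $C_j$, and $\bar u'$ is $\bar u$ with $X_i$ replaced by $X^j_{h_i}$ for $i\in J_j$. With the auxiliary clauses, we obtain a finite pure program.

Let $(\bar s,\epsilon)\in E$ and $e=[\epsilon]$. In the corresponding clause, bind $\mathbf X^j$ to $\iota_{\tau_j}$ and the other variables to the appropriate numerals. By Lemmas 3.1 and 3.2(1), all body atoms are derivable with values that meet their thresholds and are at least $e$. The head instance is $p(\bar u\langle\bar s\rangle)$. So every member of the hull is an answer.

Conversely, suppose that $p(\bar t)\sharp d$ is derived by one of these clauses, with $\mathbf X^j$ bound to $g_j$. The atom $\mathit{tab}$ identifies an entry $(\bar s,e)\in W$ with $\hat e=\lambda$, and the atom $\mathit{val}$ gives $d\le e$. By Lemma 3.2(2), $g_j\simeq_\lambda\iota_{\tau_j}$. Lemma 3.3 provides a $\lambda$-deformation $f$ with $f(s_i)=g_j(h_i)$ for $i\in J_j$. Thus $\bar t\approx_d\bar u\langle f(\bar s)\rangle$. By invariance $(f(\bar s),e)\in W$, so $(\bar t,d)$ lies in the hull. ∎

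Auxiliary constructors give no additional power. Given a program over a larger set $F'$, apply the theorem to $F'$ and discard all patterns and entries containing symbols outside $F$. We may assume, as in Proposition 3.1, that each pattern contains all its variables, so the answers over $T$ do not change. The remaining tables are invariant over $F$, since deformations of $T$ extend by the identity to the terms over $F'$.

### 3.3 Computational Completeness

**Definition 3.2 (Completeness and weak transitivity).**

1. A class of programs is *computationally complete* over $F$ if the hull of every r.e. table is defined by a finite program of the class.
2. For $a,b\in F$, put $N(a)=\{x\in F\mid\mathcal S(a,x)=\top\}$. Let $\delta(a,b)$ be the meet of the values $\mathcal S(x,b)$ for $x\in N(a)$.
3. The *weak transitivity law* for $a,b,c\in F$ is
$$\delta(a,b)\sqcap\mathcal S(b,c)\le\mathcal S(a,c).\tag{WT}$$

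Note that $\delta(a,a)=\top$ and $\delta(a,b)\le\mathcal S(a,b)$. In particular, every similarity relation satisfies (WT).

Our negative result also covers some programs with constraints. Call a constraint domain *flat* if its primitive predicates are true only of basic values. The Herbrand domain and the real domain $\mathcal R$ of the 2010 report are flat.

**Lemma 3.4 (Drift Lemma).** *Let $\mathcal P$ be a finite program over any constructors, which has no primitive atoms or uses a flat constraint domain. Let $s\in T$ carry the symbol $a$ at a position $\pi$ longer than every position of a term in $\mathcal P$. For $x\in F$ of the arity of $a$, let $s_x$ be $s$ with that node relabelled $x$. Assume that, for all such $x$ and all $d\in D^+$,*
$$\mathcal P\vdash p(s_x)\sharp d\iff d\le\mathcal S(a,x).$$
*Let $b,c\in F$. If $\mathcal P$ is threshold-free or $\delta(a,b)=\top$, then (WT) holds for $a,b,c$.*

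*Proof.* Put $e=\delta(a,b)$ and $d=e\sqcap\mathcal S(b,c)$. We may assume $d\ne\bot$, so that $a,b,c$ have the same arity. Take a proof of $p(s)\sharp\top$. All its values and attenuation factors are $\top$. Let its root use a clause with head argument $h$ and body atoms $B_j$, under a substitution $\theta$. Put $a'=h\theta[\pi]$.

If $x\in N(a')$, the same clause instance derives $p(s_x)\sharp\top$. Hence $N(a')\subseteq N(a)$, and so $x\approx_e b$ for all $x\in N(a')$. This yields:

$(\ddagger)$ If $u\approx_\top u'$, and any occurrences of $a'$ in these two terms are relabelled $b$, the resulting terms are related by $\approx_e$.

Obtain $\theta'$ from $\theta$ by relabelling every $a'$ as $b$. Each $B_j\theta'\sharp e$ is derivable:

- For an equation, this is $(\ddagger)$.
- For a defined atom, keep the clause instance and premises that derived $B_j\theta$, and apply $(\ddagger)$ to the head match.
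- A valid primitive atom of a flat domain contains no constructor, so it is unchanged.

The thresholds of the root clause are met, since either there are none or $e=\top$. The position $\pi$ lies inside the value of a variable of $h$, so $h\theta'[\pi]=b$. Using $(\ddagger)$ at the other positions, we get $s_c\approx_d h\theta'$. Therefore $\mathcal P\vdash p(s_c)\sharp d$, and $d\le\mathcal S(a,c)$. ∎

**Theorem 3.2 (Criteria for computational completeness).** *Let $\mathcal D$ be any qualification domain and let $\mathcal S$ be finitary.*

1. *Threshold-free pure programs are computationally complete over $F$ iff (WT) holds for all $a,b,c\in F$.*
2. *Pure programs are computationally complete over $F$ iff (WT) holds for all $a,b,c\in F$ with $\delta(a,b)=\top$.*

*When a criterion holds, equations in bodies are not needed, nor is attenuation if all weights of the table are $\top$. When it fails, completeness is not restored by further constructors or by the primitive predicates of a flat constraint domain.*

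*Proof of necessity.* Let $z_n(x)$ be the numeral $\underline n$ with its leftmost leaf replaced by $x(o,\dots,o)$, which is just $x$ if $x$ is a constant. Suppose that a finite program defines the hull of $\{(z_n(a),\top)\mid n\in\mathbb N\}$. These terms have pairwise different shapes. So for large $n$, the hypothesis of Lemma 3.4 holds for $s=z_n(a)$ and the replaced position. The lemma gives the required instances of (WT).

*Proof of sufficiency.* Put $w={?}$ in case 1 and $w=\top$ in case 2. In both cases the criterion implies:
$$(\ast)\qquad d\ge^? w\ \text{ and }\ d\le\delta(a,b)\quad\Longrightarrow\quad d\sqcap\mathcal S(b,c)\le\mathcal S(a,c).$$

Use frames over $C=F$, so that $\iota_s(\mathrm{id})=s$. Let $\mathit{tab}$ represent the tuples $(\#s_1,\dots,\#s_n,\#\epsilon)$ from a presentation of the given table $W$. Take the following clauses, the first for each $c\in F$:
$$\begin{aligned}
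\mathit{fr}(N,\mathsf R_\top c\{\mathbf X^1,\dots,\mathbf X^m\})&\leftarrow\mathit{node}_c(N,N_1,\dots,N_m),\ \bigl(\mathit{fr}(N_j,\mathsf L_\top\mathbf X^j)\sharp w\bigr)_{j\le m}\\
p(X^1_{\mathrm{id}},\dots,X^n_{\mathrm{id}})&\leftarrow\mathit{tab}(N_1,\dots,N_n,V),\ \mathit{val}(V),\ \bigl(\mathit{fr}(N_i,\mathsf L_\top\mathbf X^i)\sharp w\bigr)_{i\le n}.
\end{aligned}$$
If all weights are $\top$, omit $\mathit{val}$. By induction on $s$, the atom $\mathit{fr}(\underline{\#s},\mathsf L_\top\iota_s)\sharp\top$ is derivable. Hence every member of the hull of $W$ is an answer.

For the converse, we show that errors do not grow with the depth of recursion.

*Claim.* Suppose that $\mathit{fr}(t,\mathsf L_\top g)\sharp d$ is derivable, with $d\ge^? w$ and $|t|=\#s$. Then every $g(h)$ has the shape of $s$, and $d\le\delta(h(s)[\pi],g(h)[\pi])$ at every position $\pi$.

We use induction on $s$. Let $g'=c\{g^1,\dots,g^m\}$ be the family in the head instance. It satisfies the conclusion of the claim: at the root because $\delta(x,x)=\top$, and elsewhere by induction. The head match gives $g(h)\approx_dg'(h')$ whenever $h\approx_\top h'$, which settles the shapes.

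Fix $h$, $\pi$ and $x\in N(h(s)[\pi])$. Change the value of $h$ at $s[\pi]$ to $x$, obtaining $h'\approx_\top h$. For $y=g'(h')[\pi]$ we have $d\le\delta(x,y)$ and $d\le\mathcal S(y,g(h)[\pi])$. By $(\ast)$, $d\le\mathcal S(x,g(h)[\pi])$. Taking the meet over $x$ proves the claim.

Now consider a proof of $p(\bar t)\sharp d$, with $\mathbf X^i$ bound to $g_i$. The atoms $\mathit{tab}$ and $\mathit{val}$ give an entry $(\bar s,e)\in W$ with $d\le e$. The $i$-th atom $\mathit{fr}$ has a value $d_i\ge d$ with $d_i\ge^? w$. For $y=g_i(\mathrm{id})[\pi]$, the claim gives $d_i\le\delta(s_i[\pi],y)$, and the head match gives $d\le\mathcal S(y,t_i[\pi])$. By $(\ast)$, $d\le\mathcal S(s_i[\pi],t_i[\pi])$. Thus $\bar t\approx_d\bar s$, and $(\bar t,d)$ lies in the hull. ∎

**Corollary 3.1 (Two special cases).**

1. *Assume that distinct symbols of $F$ never have proximity $\top$. Then pure programs are computationally complete over $F$, and threshold-free pure programs are so iff $\mathcal S$ is transitive on $F$.*
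2. *Assume $\mathcal D=\mathcal B$. Then pure programs are computationally complete over $F$ iff there are no $a,b\in F$ with $N(a)\subsetneq N(b)$.*

*Proof.* In case 1, $N(a)=\{a\}$, so $\delta=\mathcal S$. In case 2, $\delta(a,b)=\top$ means $N(a)\subseteq N(b)$, and then (WT) for all $c$ means $N(b)\subseteq N(a)$. ∎

**Example 3.1 (Searching a list).** Return to the Introduction, with `o` and the list constructors close only to themselves. The intended meaning of `has` is the hull of the table of all lists containing `colt`, with weight $1$. Apply Lemma 3.4 to a long list `[o,...,o,colt]`. Since $\min(0.9,0.9)\not\le0.4$, no finite threshold-free program has this meaning, even with attenuation and real arithmetic.

### 3.4 When Recursion Imposes Transitivity

In this subsection $\mathcal D=\mathcal B$, and we omit values and levels. Proximity is then a reflexive graph on $F$.

A *fold* of an induced subgraph $K$ deletes a vertex $a$ for which some other $b\in K$ has $N(a)\cap K\subseteq N(b)\cap K$. A graph is *dismantlable* if folds reduce it to one vertex. These are the cop-win graphs (Nowakowski and Winkler 1983), and they include all trees. A *comb* is a term whose inner nodes lie on one branch. Examples are words over unary constructors and lists of constants.

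**Corollary 3.2 (Dismantlability dichotomy).** *Let $\mathcal D=\mathcal B$, and let $G$ be a connected component of the proximity graph on $F$.*

1. *Suppose that $G$ is dismantlable. For every finite pure $\mathcal P$ and unary $p$ there is $n$ such that, for combs $t\in T$, derivability of $p(t)$ is unaffected by replacing a symbol of $G$ at depth at least $n$ with any other symbol of $G$.*
2. *Otherwise, there are $a,c\in G$ and a finite pure program that derives $p(z_n(a))$ for every $n$ and $p(z_n(c))$ for no $n$.*

*Proof.* A sequence of folds of $G$ gives maps $\mathrm{id}_F=r_0,\dots,r_m=r$. Each step composes the previous map with the map sending the deleted vertex $a$ to $b$. The fold condition gives $r_i\sim r_j$ for $|i-j|\le1$. Thus $r\simeq\mathrm{id}_F$, and $r$ maps $G$ onto the remaining subgraph $K$, fixing $K$ and $F\setminus G$.

1. For $c\in G$, let $\phi_c$ send $G$ to $c$ and fix the other symbols. Dismantling $G$ shows that one of these maps is $\simeq\mathrm{id}_F$. Since $c\approx c'$ implies $\phi_c\sim\phi_{c'}$, all of them are.

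   Apply Theorem 3.1, and let $n$ exceed the lengths of all positions in the patterns. If $p(t)$ is derivable, then $t\approx u\langle\bar s\rangle$ for one of the patterns $u$ and an entry $\bar s$ of its invariant table. Let $t[\pi]\in G$, where $\pi$ has length at least $n$. Then $\pi=\pi_1\pi_2$, where $u$ has a variable $X_i$ at $\pi_1$ and $\pi_2$ is nonempty. As $t$ is a comb, every other variable occurrence in $u$ is instantiated by a constant.

   Let $f$ apply $\phi_c$ at position $\pi_2$ of the terms shaped like $s_i$, and change nothing else. By Lemma 2.2, $f$ is a deformation. The term $u\langle f(\bar s)\rangle$ is $u\langle\bar s\rangle$ relabelled $c$ at $\pi$. So $t$ relabelled $c$ at $\pi$ is an answer too. The same argument reverses the replacement.

2. Fold until no fold is possible. Then $K$ has at least two vertices and is not complete, so it contains non-adjacent vertices $a,c$.

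   We claim that $r\phi$ fixes $K$ whenever $\phi\simeq\mathrm{id}_F$. Along a chain, suppose that $r\phi_i$ fixes $K$. For $x\approx y$ in $K$ we get $x=r\phi_i(x)\approx r\phi_{i+1}(y)$. As no fold is possible, $r\phi_{i+1}(y)=y$.

   By Theorem 3.1, some finite pure program defines the hull of the invariant closure of $\{z_n(a)\mid n\in\mathbb N\}$. If it derived $p(z_n(c))$, comparison of shapes would give $z_n(c)\approx f(z_n(a))$ for a deformation $f$. By Lemma 2.3(2), $c\approx\phi(a)$ for some $\phi\simeq\mathrm{id}_F$. Then $c=r(c)\approx r\phi(a)=a$, a contradiction. ∎

**Example 3.2 (One more word restores completeness).** Let two words be close when they differ in at most one letter, and let all other symbols be close only to themselves.

1. The constants `colt`, `cold` and `bold` form a path. By Corollary 3.2, a unary predicate of a finite pure program cannot distinguish `colt` from `bold` far enough down a list of constants, although these words are not close.
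2. Adding `bolt` closes a cycle of length four. Now no neighbourhood is properly contained in another. By Corollary 3.1, the hull of every r.e. table is definable, although the relation is still not transitive.

## 4 Conclusions

For finitary proximity relations, we have characterized the ground answers of finite pure SQCLP programs. Below a bounded pattern, a program cannot prevent deformations of its data, and this is its only limitation apart from recursive enumerability. The results specialize as follows to the pure programs of the partial instantiations listed in the 2010 report.

1. **LP and QLP.** Proximity is the identity and all tables are invariant. Finite programs define exactly the hulls of r.e. tables, over any qualification domain.
2. **Similarity-based SQLP.** Transitivity implies (WT), so the same description holds, and neither thresholds nor equations are needed.
3. **SLP without thresholds.** Suppose that distinct symbols have proximity less than $1$. Then every failure of transitivity on constructors destroys computational completeness, and allowing the threshold $1$ restores it. The library program of Caballero et al. (2014) uses this threshold when it calls list membership.
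4. **SCLP.** Boolean proximity already exhibits both full error correction and collapse to the transitive closure. It also governs programs without thresholds or attenuation over any $\mathcal D$, since such a program derives $A\sharp d$ exactly when it derives $A$ under the boolean relation $\approx_d$.

These results rely on SQCLP's position-by-position matching. We make no claim about semantics based on the more restrictive proximity of Julián-Iranzo and Rubio-Manzano (2015).

Three questions remain open: (a) to describe the graded sets defined by threshold-free programs when (WT) fails; (b) to extend Theorem 3.1 to primitive constraints and open solutions; and (c) to find the least predicate arity needed for error correction, since the frames of Theorem 3.2 have up to $|F|^{|F|}$ components.
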